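# Exact Tensor Recovery from Gaussian Measurements off the Fourier Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tensor Nuclear Norm (TNN) recovers a low tubal rank tensor from three Gaussian measurements per degree of freedom [Lu *et al.*, 2018]. Its atoms are rank one matrices multiplied by sinusoids on the discrete Fourier grid. Off this grid, TNN can need almost as many measurements as there are entries. In this work, we show that the grid can be removed at no leading order cost. Consider an $n_1\times n_2\times n_3$ tensor made of $R$ rank one oscillations with random directions and unknown frequencies. The frequencies may be arbitrarily close, as long as each Fourier bin holds at most a small multiple of $\min(n_1,n_2)$ of them. We prove that one semidefinite program recovers such a tensor from $(2+o(1))R(n_1+n_2+\sqrt{n_1n_2})$ measurements. No convex regularizer succeeds with a smaller constant, even if it is given the frequencies. Beyond random directions, we give a second program that stably recovers every tensor generated by a linear system of order $R$ from $O(R(n_1+n_2+\log_+(n_3/R)))$ measurements. This bound needs no separation, incoherence or conditioning assumption, and its order is optimal among convex regularizers.

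## 1 Introduction

A linear system with too few equations can still determine its solution if that solution is known to be simple. Given a linear map $\Phi$ with $m$ outputs and an unknown object $\mathcal M$, one chooses a convex function $f$ and solves

$$\min_{\mathcal X} f(\mathcal X),\quad\text{s.t. } \Phi(\mathcal X)=\Phi(\mathcal M). \tag{1}$$

The question is how large $m$ must be for $\mathcal M$ to be the only solution. For Gaussian $\Phi$, the $\ell_1$-norm recovers an $s$-sparse vector in $\mathbb R^d$ from about $2s\log(d/s)$ measurements, and the nuclear norm recovers a rank $r$ matrix from $3r(n_1+n_2-r)$ [Chandrasekaran *et al.*, 2012]. The work [Lu *et al.*, 2018] carries this over to the tensor SVD of [Kilmer and Martin, 2011]: TNN recovers a tensor of tubal rank $r$ from $3r(n_1+n_2-r)n_3+1$ measurements. This gives a tensor model with a regularizer that is both computable and order optimal.

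That work also identifies the atoms of TNN. Their frontal slices have the form $e^{\mathrm i\theta t}uv^*$, where $t$ is the slice index and $\theta$ is a multiple of $2\pi/n_3$. So every component must complete a whole number of periods in the observed window. Videos, seismic records and wireless channels have no reason to do so, and Section 3 shows that TNN can then fail completely. It is natural to ask whether the optimal rate survives without the grid.

Two families of convex methods work off the grid. Atomic norms with a continuous frequency are analyzed under a frequency separation of order $1/n_3$, and their sample bounds contain logarithmic factors [Candès and Fernandez-Granda, 2014; Tang *et al.*, 2013; Li and Chi, 2016; Yang and Xie, 2016; Heckel and Soltanolkotabi, 2018]. The nuclear norm of a Hankel matrix [Fazel *et al.*, 2003; Chen and Chi, 2014] can avoid separation [Xu *et al.*, 2017]. The closest result to ours is [Cai *et al.*, 2016], which recovers a scalar sum of $R$ exponentials from $O(R\log^2 n_3)$ Gaussian measurements whose variances are matched to the Hankel structure. The work [Sun *et al.*, 2022] extends this to systems with several inputs, and shows that the same program is suboptimal for i.i.d. measurements. To our knowledge, no earlier off-grid guarantee has the order of the TNN bound, let alone its constant.

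In this work, we first treat all tensors whose slices are the impulse response of a linear system of order $R$. This class has at most $R(n_1+n_2)$ degrees of freedom. It contains low tubal rank tensors, off-grid and damped oscillations, and polynomial trends. One computable norm recovers the whole class from $O(R(n_1+n_2))$ i.i.d. measurements when $n_1+n_2\ge\log n_3$. Second, for oscillations with random directions, we find the sharp threshold of convex recovery. It does not depend on the frequencies, and it is attained by a semidefinite program that does not know them. The converse holds for every convex regularizer, so it also shows that the constant 3 of [Lu *et al.*, 2018] is best possible for square slices and small rank. Earlier results in this direction concern optimality under other criteria [Traonmilin *et al.*, 2021] or vectors with independent entries [Celentano and Montanari, 2022].

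## 2 Notations and Preliminaries

Tensors in $\mathbb R^{n_1\times n_2\times n_3}$ are written in calligraphic letters. The frontal slices of $\mathcal X$ are $X_0,\dots,X_{n_3-1}$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. For a vector, $\|\cdot\|$ is the Euclidean norm. We set $n_{(1)}=\max(n_1,n_2)$, $n_{(2)}=\min(n_1,n_2)$ and $\log_+x=\max(\log x,0)$. The letters $C,c$ denote positive absolute constants, which may change from line to line. The map $\Phi$ has i.i.d. $N(0,1/m)$ entries and is independent of $\mathcal M$. The tensor $\mathcal G$ has i.i.d. $N(0,1)$ entries.

Let $\mathtt{bcirc}(\mathcal X)=[X_{(i-j)\bmod n_3}]_{i,j=1}^{n_3}$. Then TNN equals $\|\mathtt{bcirc}(\mathcal X)\|_*/n_3$. The tubal rank is the largest rank of a slice after the discrete Fourier transform in $t$.

**Definition 1.** *(Order)* The order $\operatorname{ord}(\mathcal X)$ is the least $R$ such that $X_t=UA^tV^\top$ for all $t$, with $U\in\mathbb R^{n_1\times R}$, $A\in\mathbb R^{R\times R}$ and $V\in\mathbb R^{n_2\times R}$.

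This is the order of a linear system; all our tensors are 3-way. After discounting changes of basis in $\mathbb R^R$, there are $R(n_1+n_2)$ parameters. A tensor of tubal rank $r$ has order at most $\operatorname{rank}\mathtt{bcirc}(\mathcal X)\le rn_3$. To see this, take $A$ to be the cyclic block shift on the column space of $\mathtt{bcirc}(\mathcal X)$.

**Definition 2.** *(Descent cone and statistical dimension)* The descent cone of $f$ at $\mathcal M$ is $D=\{\mathcal H: f(\mathcal M+s\mathcal H)\le f(\mathcal M)\text{ for some }s>0\}$. With $D^\circ$ its polar cone, its statistical dimension is

$$\operatorname{sdim}(D)=\mathbb E\operatorname{dist}(\mathcal G,D^\circ)^2=\mathbb E\sup_{\mathcal H\in D}\left(2\langle\mathcal G,\mathcal H\rangle-\|\mathcal H\|_F^2\right). \tag{2}$$

The Gaussian width of a set $S$ is $\omega(S)=\mathbb E\sup_{\mathcal X\in S}\langle\mathcal G,\mathcal X\rangle$. If $S$ lies in $D$ and in the unit ball, then $\omega(S)^2\le\operatorname{sdim}(D)$. We use two known facts.

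- **(F1)** [Gordon, 1988] If $S$ lies in the unit sphere, then $\inf_{S}\|\Phi(\mathcal X)\|\ge(\sqrt{m-1}-\omega(S)-s)/\sqrt m$ with probability at least $1-e^{-s^2/2}$.
- **(F2)** [Amelunxen *et al.*, 2014] If $m\le(1-\epsilon)\operatorname{sdim}(D)$, then $\mathcal M$ is the unique solution to (1) with probability at most $4\exp(-c\epsilon^2\operatorname{sdim}(D))$.

For noisy observations $\mathbf y$ with $\|\mathbf y-\Phi(\mathcal M)\|\le\eta$, we replace (1) by

$$\hat{\mathcal X}\in\arg\min_{\mathcal X} f(\mathcal X),\quad\text{s.t. }\|\mathbf y-\Phi(\mathcal X)\|\le\eta. \tag{3}$$

## 3 Tensor Nuclear Norm Can Be Freed from the Grid

Consider a sum of oscillations

$$M_t=\sum_{k=1}^{J}c_k\operatorname{Re}\left(e^{\mathrm i\theta_kt}u_kv_k^*\right),\qquad c_k>0,\ \theta_k\in\mathbb R,\ u_k\in\mathbb C^{n_1},\ v_k\in\mathbb C^{n_2}. \tag{4}$$

Each term is a conjugate pair of complex rank one oscillations, so the order is at most $R=2J$.

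Suppose that $J=n_{(2)}$, the frequencies are off the grid, and the directions $u_k,v_k$ are generic. Then every Fourier slice has full rank, so TNN is differentiable at $\mathcal M$. Its descent cone has statistical dimension $n_1n_2n_3-\frac12$, although $\mathcal M$ has at most $4n_1n_2$ degrees of freedom.

The obvious repair is to let $\theta$ vary continuously in the atomic set. This meets an obstruction. For unit directions, a dual certificate is a matrix trigonometric polynomial with $\|Q(\theta)\|\le1$, $Q(\theta_k)v_k=u_k$ and $Q(\theta_k)^*u_k=v_k$. Bernstein's inequality gives

$$|u_1^*u_2-v_1^*v_2|=|u_1^*(Q(\theta_2)-Q(\theta_1))v_2|\le n_3|\theta_1-\theta_2|.$$

For generic directions, no such certificate exists once two frequencies are close enough. We therefore keep the nuclear norm of a block matrix and replace $\mathtt{bcirc}$. Let $h=\lceil n_3/2\rceil$.

**Definition 3.** *(Hankel tensor nuclear norm)* Let $\mathtt{hank}(\mathcal X)$ be the block diagonal matrix with the two diagonal blocks

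$$\left[(ij)^{-1/4}X_{i+j-2}\right]_{i,j=1}^h\quad\text{and}\quad\left[(ij)^{-1/4}X_{n_3+1-i-j}\right]_{i,j=1}^h.$$

Define $\|\mathcal X\|_H=\|\mathtt{hank}(\mathcal X)\|_*$.

Each of the two blocks factors through $\mathbb R^{\operatorname{ord}(\mathcal X)}$. Also $\sum_{i+j=s}(ij)^{-1/2}\le\int_0^s(x(s-x))^{-1/2}dx=\pi$. Hence

$$\operatorname{rank}\mathtt{hank}(\mathcal X)\le2\operatorname{ord}(\mathcal X),\qquad\|\mathtt{hank}(\mathcal X)\|_F^2\le2\pi\|\mathcal X\|_F^2. \tag{5}$$

The weights give all slices comparable importance, which allows i.i.d. measurements. Power weighted Hankel matrices and their dyadic decomposition are classical in operator theory [Peller, 2003].

**Definition 4.** *(Extended tensor nuclear norm)* For an integer $L\ge n_3$, define

$$\|\mathcal X\|_{T,L}=\min\left\|[X_{h-1+i-j}]_{i,j=1}^L\right\|_*,$$

where the minimum is over all values of the slices $X_t$ with $t\notin\{0,\dots,n_3-1\}$.

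Leaving unobserved terms free is a device from minimal order realization [Fazel *et al.*, 2003]. Here we extend far beyond both ends of the window. With either norm, (1) and (3) are semidefinite programs of polynomial size.

## 4 Low Order Tensor Recovery from Gaussian Measurements

Our first result holds for all tensors at once.

**Theorem 1.** *Let $R\ge1$ be an integer, let $f=\|\cdot\|_H$, and suppose that*

$$m\ge CR\left(n_1+n_2+\log_+(n_3/R)\right).$$

*Then, with probability at least $1-e^{-cm}$, we have:*

*(1) **exact recovery:** every $\mathcal M$ of order at most $R$ is the unique solution to (1);*

*(2) **robust recovery:** for every $\mathcal M$ and every $\mathbf y$ with $\|\mathbf y-\Phi(\mathcal M)\|\le\eta$, each solution to (3) satisfies*

$$\|\hat{\mathcal X}-\mathcal M\|_F\le4\eta+\frac1{\sqrt R}\inf_{\operatorname{ord}(\mathcal M')\le R}\|\mathcal M-\mathcal M'\|_H.$$

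The matrix $A$ in Definition 1 may be unstable, may have clustered eigenvalues, and need not be diagonalizable. For $R=rn_3$ the logarithm vanishes, so Theorem 1 contains the rate $O(r(n_1+n_2)n_3)$ for tubal rank $r$. For the example of Section 3, it needs $O(n_1n_2)$ measurements when $n_1+n_2\ge\log n_3$, which saves a factor of order $n_3$ over TNN. For $n_1=1$, a measurement is the output of a system driven by white noise, so the input shaping of [Sun *et al.*, 2022] is not needed.

Neither term in the bound can be removed.

**Theorem 2.** *Let $2\le R\le n_{(2)}n_3$. For every convex $f:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R$, there is a tensor of order at most $R$ at which*

$$\operatorname{sdim}(D)\ge cR\left(n_1+n_2+\log_+(n_3/R)\right).$$

## 5 Sharp Recovery Guarantee at Arbitrary Frequencies

We now determine the constant. Consider (4) with fixed frequencies and amplitudes. Let the directions be independent circular complex Gauss vectors with $\mathbb E u_ku_k^*=I/n_1$ and $\mathbb E v_kv_k^*=I/n_2$.

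Let the *local rank* $\rho$ be the largest number of the $R=2J$ points $e^{\pm\mathrm i\theta_k}$, counted with multiplicity, in a half-open arc of length $2\pi/n_3$. It plays the role of the tubal rank. Set

$$m_*=R(n_1+n_2)+R(\sqrt{n_1}+\sqrt{n_2})^2\le3R(n_1+n_2).$$

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, whenever*

$$n_3\ge1/\delta\quad\text{and}\quad\rho+\log^3n_3\le\delta\,n_{(2)}, \tag{6}$$

*the following hold.*

*(1) **recovery:** There is $L\le Cn_3/\epsilon^2$, depending only on $\epsilon$ and $n_3$, with this property. If $f=\|\cdot\|_{T,L}$ and $m\ge(1+\epsilon)m_*$, then with probability at least $1-\epsilon$, $\mathcal M$ is the unique solution to (1) and each solution to (3) satisfies $\|\hat{\mathcal X}-\mathcal M\|_F\le20\eta/\epsilon$.*

*(2) **optimality:** Let $f:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R$ be any deterministic convex function, which may depend on all $\theta_k$ and $c_k$. If $m\le(1-\epsilon)m_*$, then $\mathcal M$ is the unique solution to (1) with probability at most $\epsilon$.*

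The frequencies may coincide or be arbitrarily close, and the amplitudes may have any dynamic range. The order $R$ may be as large as a constant multiple of $n_{(2)}n_3$.

The expression $m_*$ is the familiar small rank threshold of the matrix nuclear norm [Donoho *et al.*, 2013], evaluated at rank $R$. So an unknown frequency has no leading order cost. If every grid point has even multiplicity $r$, then (4) includes the random tubal rank $r$ model in the experiments of [Lu *et al.*, 2018]. For $n_1=n_2$ we then get $m_*=3r(n_1+n_2)n_3$. Under (6), part (2) shows that no convex regularizer improves their constant.

For part (1), we build a banded subgradient of the nuclear norm of the extended matrix. Its deterministic part comes from a reflected random walk. Its random part is a Toeplitz matrix built from $\mathcal G$, reflected at both ends so that it nearly annihilates the signal. For part (2), we resample the directions. By exchangeability, a resampled tensor has a fair chance of not increasing $f$, and this yields enough descent directions.

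## 6 Conclusion

This paper shows that the optimal rate of low tubal rank recovery does not depend on the Fourier grid. One computable norm recovers all low order tensors at the best order available to convex regularization. A second one attains the best constant for random directions at arbitrary frequencies.

The sharp constant is proved only for undamped oscillations under (6). We do not know whether one norm can attain it for all low order tensors. Completion from sampled entries at these rates is also left open.

# Appendix

## A Proof of Theorem 2

By transposing the slices, assume $n_1\ge n_2$. Expand along $t$ in the real orthonormal Fourier basis. A tensor then consists of $n_2n_3$ columns in $\mathbb R^{n_1}$, and each column alone gives a tensor of order at most two.

Let $k=\lfloor R/2\rfloor$, and let $S$ be the compact set of unit norm tensors with at most $k$ nonzero columns. They all have order at most $R$. The set $S$ contains the unit sphere of $\mathbb R^{kn_1}$ and the $k$-sparse unit vectors of $\mathbb R^{n_3}$. The standard width estimates for these two sets give $\omega(S)^2\ge ck(n_1+\log_+(n_3/k))$.

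Let $\mathcal M$ maximize $f$ on $S$. Then $(S-\mathcal M)/2$ lies in $D$ and in the unit ball, so $\operatorname{sdim}(D)\ge\omega(S)^2/4$. □

## B Proof of Theorem 1

### B.1 A Lemma

**Lemma 4.** *Let $\lambda=C\sqrt{n_1+n_2+\log_+(n_3/R)}$ with $C$ large. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le C\sqrt R$ such that, for all $\mathcal X$,*

$$\langle\mathcal G,\mathcal X\rangle\le3\sqrt2\,\lambda\|\mathcal X\|_H+\zeta\|\mathcal X\|_F.$$

*Proof.* We bound the contribution of $G_0,\dots,G_{h-1}$ by the first block of $\mathtt{hank}$. The remaining slices are treated in the same way by the second block, after reversing time.

For $q=2,4,8,\dots$ with $q\le h+1$, let $J_q=\{i\le h:q/4<i<2q\}$. Let $\nu_s$ count the pairs in $J_q^2$ with sum $s$. Always $\nu_s\le2q$. If $q\le s<2q$ and $s\le h+1$, then $\nu_s\ge q/4$. Put $g_s=G_{s-2}/\nu_s$ for these $s$, and $g_s=0$ for the other $s\in\{0,\dots,4q-1\}$. These slices contribute

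$$\sum_{i,j\in J_q}\langle g_{i+j},X_{i+j-2}\rangle$$

to $\langle\mathcal G,\mathcal X\rangle$.

Let $\hat g$ be the unnormalized Fourier transform of $g$ of length $4q$. The real and imaginary parts of $\hat g_k$ each have i.i.d. Gaussian entries of variance at most $16/q$. The usual bound on the norm of a Gaussian matrix gives

$$\mathbb P\left[\|\hat g_k\|>\lambda/\sqrt q\right]\le2e^{-(\lambda/8-\sqrt{n_1}-\sqrt{n_2})^2/2}\le\left(\frac R{n_1n_2n_3}\right)^2.$$

Write $g=g'+g''$, where $g''$ keeps the Fourier slices with norm above $\lambda/\sqrt q$. Both parts are real.

We have $\mathbb E\|\hat g_k\|_F^4\le C(n_1n_2/q)^2$. The Cauchy–Schwarz inequality and Parseval's identity give $\mathbb E\|g''\|_F^2\le CR/(qn_3)$. The contribution of $g''$ is at most $2q\|g''\|_F\|\mathcal X\|_F$. The sum of these coefficients over $q$ has mean at most $C\sum_q\sqrt{qR/n_3}\le C\sqrt R$.

The contribution of $g'$ is the inner product of the first block of $\mathtt{hank}(\mathcal X)$ with $Z_q=[(ij)^{1/4}g'_{i+j}]_{i,j\in J_q}$, padded by zeros. Up to a reordering of columns, $[g'_{i+j}]$ is a submatrix of a block circulant matrix of norm at most $\lambda/\sqrt q$. So $\|Z_q\|\le\sqrt2\lambda$. The sets $J_q,J_{8q},J_{64q},\dots$ are disjoint, and hence $\|\sum_qZ_q\|\le3\sqrt2\lambda$. Duality of the spectral and nuclear norms finishes the proof. □

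### B.2 Proof of Theorem 1

By Lemma 4, the unit norm tensors with $\|\mathcal X\|_H\le10\sqrt R$ form a set of width at most $C\lambda\sqrt R$. By (F1), with probability at least $1-e^{-cm}$,

$$\|\mathcal X\|_H\le10\sqrt R\,\|\mathcal X\|_F\quad\Longrightarrow\quad\|\Phi(\mathcal X)\|\ge\tfrac12\|\mathcal X\|_F. \tag{7}$$

Let $\mathcal H=\hat{\mathcal X}-\mathcal M$, $A=\mathtt{hank}(\mathcal M)$ and $B=\mathtt{hank}(\mathcal H)$. Let $e=\sum_{i>2R}\sigma_i(A)$, where the $\sigma_i$ are the singular values in decreasing order. By (5), $e$ is at most the infimum in the theorem. Optimality of $\hat{\mathcal X}$ and Mirsky's inequality give

$$\|A\|_*\ge\|A+B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|.$$

Splitting the sum at $2R$ and using (5), we obtain

$$\|\mathcal H\|_H\le2\sum_{i\le2R}\sigma_i(B)+2e\le8\sqrt R\,\|\mathcal H\|_F+2e.$$

Either $\|\mathcal H\|_F\le e/\sqrt R$, or (7) applies and $\|\mathcal H\|_F\le2\|\Phi(\mathcal H)\|\le4\eta$. This proves part (2). Part (1) is the case $e=\eta=0$. □

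## C Proof of Theorem 3

Subsection C.1 collects the lemmas. The two parts are proved in C.2 and C.3. Write $n=n_3$, and for a large absolute constant $C_0$ set

$$p=\lceil C_0/\epsilon^2\rceil,\qquad\ell=\lfloor n/(2p+2)\rfloor,\qquad K=p^2,\qquad L=K\ell.$$

Constants $C_p$ depend only on $p$. We write $o(1)$ for a quantity that tends to zero as $\delta\to0$ with $\epsilon$ fixed, uniformly under (6). Note that (6) forces $n,n_{(2)}\to\infty$, and that $R\le\rho n$.

Let $U$ have the columns $\sqrt2\operatorname{Re}u_k$ and $\sqrt2\operatorname{Im}u_k$, and define $V$ likewise. Their entries are i.i.d. $N(0,1/n_1)$ and $N(0,1/n_2)$. Then (4) reads

$$M_t=UE^t\Sigma V^\top,\qquad E=\bigoplus_k\begin{bmatrix}\cos\theta_k&\sin\theta_k\\-\sin\theta_k&\cos\theta_k\end{bmatrix},\qquad\Sigma=\bigoplus_k\frac{c_k}2I_2. \tag{8}$$

Let $\lambda_1,\dots,\lambda_R$ be the eigenvalues of $E$, with orthonormal eigenvectors $e_1,\dots,e_R$. For a matrix $X$, let $\mathtt{dil}(X)=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}$.

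### C.1 Some Lemmas

**Lemma 5.** *For any interval $I$ of at most $n$ integers, the matrix $[\lambda_k^t]_{k\le R,\,t\in I}$ has squared spectral norm at most $6\rho n$.*

*Proof.* Cut the circle into $n$ equal arcs and give adjacent arcs different colors, using three colors. This splits the $\lambda_k$ into at most $3\rho$ families with angular separation at least $2\pi/n$. By the large sieve inequality [Montgomery and Vaughan, 1973], each family gives squared norm at most $|I|+n$. □

**Lemma 6.** *[Bandeira et al., 2023; Lehner, 1999] Let $X=A_0+\sum_ig_iA_i$, with symmetric $d\times d$ matrices $A_i$ and independent standard Gaussian $g_i$. Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v$ be the norm of the map $g\mapsto\sum_ig_iA_i$ from the Euclidean to the Frobenius norm. Let*

$$X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(l_i+l_i^*),$$

*where the $l_i$ are the creation operators on the full Fock space, so that $l_i^*l_j=1_{i=j}$. With probability at least $1-e^{-s^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}\log^{3/4}d+vs)$ of the spectrum of $X_{\rm free}$. Moreover, for every $Y\succ0$,*

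$$\lambda_{\max}(X_{\rm free})\le\lambda_{\max}\Big(Y^{-1}+A_0+\sum_{i\ge1}A_iYA_i\Big). \tag{9}$$

*In particular, $\lambda_{\max}(X_{\rm free})\le2\sigma$ if $A_0=0$.*

**Lemma 7.** *With probability $1-o(1)$, for every interval $I$ of $\ell$ or $n$ integers, the vertically stacked matrices $X=|I|^{-1/2}[UE^t]_{t\in I}$ and $X=|I|^{-1/2}[VE^t]_{t\in I}$ satisfy $\|X^\top X-I_R\|=o(1)$.*

*Proof.* Translating $I$ multiplies $X$ by an orthogonal matrix, so one interval of each length suffices. Consider $U$. We have $\mathbb EX^\top X=I_R$, and Lemma 5 gives $\|\mathbb EXX^\top\|\le6\rho n/(|I|n_1)=o(1)$.

Write $X=\sum_ig_iB_i$. Then $\sum_iB_i\otimes l_i$ is an isometry, and $\sum_iB_i\otimes l_i^*$ has norm $o(1)$. So the free model of $\begin{bmatrix}\mathrm{Id}&X\\X^\top&0\end{bmatrix}$ has its spectrum within $o(1)$ of $\{1,(1\pm\sqrt5)/2\}$.

Apply Lemma 6 with $v\le2n_1^{-1/2}$, $\sigma\le1$, $d\le2nn_1$ and $s=n_1^{1/4}$. The error is $o(1)$ by (6). Each eigenvalue $x$ of $X^\top X$ gives the nonpositive eigenvalue $(1-\sqrt{1+4x})/2$ of the block matrix. Hence $x=1+o(1)$. The proof for $V$ is the same. □

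On this event, $\|Ue_k\|=1+o(1)$ and $\|Ve_k\|=1+o(1)$ for all $k$.

Call $b$ *inner* if $1\le b\le K$, and *outer* if $-p\le b\le0$ or $K<b\le K+p+1$. Its reflection $\bar b$ is $b$, $1-b$ or $2K+1-b$ in these three cases. For $q\in\{p,p+1\}$, define a $K\times K$ matrix by

$$(P_qz)_a=\frac1{2q+1}\sum_{|b-a|\le q}z_{\bar b}.$$

**Lemma 8.** *The matrices $P_q$ are symmetric and stochastic. The matrix $P=P_p$ vanishes at distance more than $p$ from the diagonal. On the complement of the constant vector, its norm is some $\xi_*<1$. Moreover,*

$$\|P\|_F^2\le\frac{K+2p}{2p+1},\qquad I-P_{p+1}^2\preceq(1+C/p)(I-P^2).$$

*Proof.* The orthogonal vectors $(\cos\theta(a-\frac12))_a$, for $\theta=\pi k/K$ and $0\le k<K$, are eigenvectors of $P_q$. The eigenvalue is $d_q=(2q+1)^{-1}\sum_{|j|\le q}e^{\mathrm ij\theta}$. This gives symmetry and $\xi_*<1$. A row of $P$ has squared norm $1/(2p+1)$, except for $2p$ rows where it is at most twice that.

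For the last claim, note that $(2q+1)(1-d_q^2)=\min_w\sum_{|j|\le q}|e^{\mathrm ij\theta}-w|^2$. Taking $q=p+1$ and $w=d_p$ gives

$$(2p+3)(1-d_{p+1}^2)\le(2p+1)(1-d_p^2)+C\min(1,p^2\theta^2).$$

Finally, the Dirichlet kernel satisfies $1-d_p^2\ge c\min(1,p^2\theta^2)$ on $[0,\pi]$. □

**Lemma 9.** *Let $x,g$ be independent standard Gaussian vectors, $F$ a continuous function, and $\Lambda$ a diagonal matrix with entries in $[0,1]$. Let*

$$A(x)=\{w:F((I-\Lambda^2)^{1/2}x+\Lambda w)\le F(x)\}.$$

*Then $\mathbb E\operatorname{dist}(g,A(x))^4\le C$.*

*Proof.* Let $x'=(I-\Lambda^2)^{1/2}x+\Lambda g$. The coordinate correlations of $x$ and $x'$ are nonnegative, so the pair can be realized as conditionally i.i.d. given a common Gaussian vector. Let $\varphi(x)$ be the Gaussian measure of $A(x)$, and let $B=\{\varphi\le s\}$. By Jensen's inequality and exchangeability,

$$\mathbb P[x\in B]^2\le\mathbb P[x,x'\in B]\le2\,\mathbb P[x\in B,\ F(x')\le F(x)]\le2s\,\mathbb P[x\in B].$$

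So $\mathbb P[\varphi(x)\le s]\le2s$. Gaussian concentration gives $\mathbb E_g\operatorname{dist}(g,A(x))^4\le C\log^2(e/\varphi(x))$, and the right side has bounded mean. □

### C.2 Proof of Theorem 3 (1)

Fix $U,V$ in the event of Lemma 7. Shift time by $h-1$ and absorb $E^{h-1}$ into $U$. The window becomes $W=\{1-h,\dots,n-h\}$. Formula (8) defines $M_t$ for all integers $t$.

Call an array $Z=[Z_{ij}]_{i,j=1}^L$ of $n_1\times n_2$ matrices *banded* if $Z_{ij}=0$ for $i-j\notin W$. Let $\mathtt{av}(Z)$ be the tensor with slices $L^{-1}\sum_{i-j=t}Z_{ij}$ for $t\in W$. If $Z$ is supported on $k$ values of $i$, then

$$\|\mathtt{av}(Z)\|_F^2\le kL^{-2}\|Z\|_F^2. \tag{10}$$

Suppose that $Z$ is a banded subgradient of the nuclear norm at $[M_{i-j}]$. For every $\mathcal X$,

$$L\langle\mathtt{av}(Z),\mathcal X\rangle\le\|\mathcal X\|_{T,L},\qquad L\langle\mathtt{av}(Z),\mathcal M\rangle=\|[M_{i-j}]\|_*\ge\|\mathcal M\|_{T,L}.$$

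So $\mathtt{av}(Z)\in D^\circ$. We construct such a $Z$ from $\mathcal G$ and then use (2).

**The deterministic part.** Let segment $a$ consist of the integers $(a-1)\ell<i\le a\ell$. An array supported on pairs of segments with $|a-b|\le p$ is banded.

Let $U_a=\ell^{-1/2}[UE^i]$, stacked over segment $a$, and let $\hat U_a$ be its polar factor. Then $\hat U_a^\top\hat U_a=I$ and $\|U_a-\hat U_a\|=o(1)$. Stack the inner segments into $\mathbf U=K^{-1/2}[U_a]$ and $\hat{\mathbf U}=K^{-1/2}[\hat U_a]$. Let $\Pi_U=\bigoplus_{a=1}^K\hat U_a\hat U_a^\top$. Use the same notation for $V$.

We have $[M_{i-j}]=L\,\mathbf U\Sigma\mathbf V^\top$. Its polar factor $S$ is a partial isometry between the ranges of $\mathbf V$ and $\mathbf U$. So there is an orthogonal $R\times R$ matrix $O$ such that $\hat S=\hat{\mathbf U}O\hat{\mathbf V}^\top$ satisfies $\|S-\hat S\|=o(1)$. Define the banded array

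$$\Xi=[P_{ab}\,\hat U_aO\hat V_b^\top]_{a,b=1}^K.$$

Up to isometries, $\Xi$ is $P\otimes I_R$, and $\hat S$ is its part for the eigenvalue one of $P$.

**The random part.** Let $\mathcal G^c$ keep the slices of $\mathcal G$ with $|t|<(p+1)\ell$. At most $2p+2$ slices remain; let $T^e$ be the $L\times L$ Toeplitz array built from them. Among tensors supported on $|t|<(p+1)\ell$, let $\mathcal G^\circ$ be the orthogonal projection of $\mathcal G^c$ onto

$$\Big\{\mathcal X:\ \sum_tX_tVE^{-t}=0,\quad\sum_t(UE^t)^\top X_t=0\Big\}.$$

This subspace has codimension at most $R(n_1+n_2)$.

Let $T_{ab}=[G^\circ_{i-j}]$, with $i$ in segment $a$ and $j$ in segment $b$. Then $T_{ab}=0$ for $|a-b|>p+1$. Summing over all integers,

$$\sum_bT_{ab}V_b=0,\qquad\sum_aU_a^\top T_{ab}=0. \tag{11}$$

Define $T=T^{\rm in}+T^V+T^U$ as follows:

- $T^{\rm in}$ has $T_{ab}$ at position $(a,b)$, for $a,b$ inner;
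- $T^V$ has $T_{ab}\hat V_b\hat V_{\bar b}^\top$ at $(a,\bar b)$, for $a$ inner and $b$ outer;
- $T^U$ has $\hat U_{\bar a}\hat U_a^\top T_{ab}$ at $(\bar a,b)$, for $a$ outer and $b$ inner.

Reflection shortens the distance between an inner and an outer index by at least one. So $T$ is banded.

**Second moments.** The second moment of a linear function of $\mathcal G^\circ$ can only increase when $\mathcal G^\circ$ is replaced by $\mathcal G^c$. For fixed vectors $y_b$ and $y$, this gives

$$\mathbb E\Big\|\sum_bT_{ab}y_b\Big\|^2\le\ell n_1\sum_b\|y_b\|^2,\qquad\mathbb E\|\hat U_a^\top T_{ab}y\|^2\le C\rho n\|y\|^2. \tag{12}$$

The first bound is a direct computation. For the second, let $y_{j\nu}$ be the entries of $y$, set to zero for $j$ outside segment $b$. With $i$ running over segment $a$,

$$\mathbb E\|U_a^\top T_{ab}y\|^2\le\frac1\ell\sum_{t,\nu}\Big\|\sum_iy_{i-t,\nu}UE^i\Big\|_F^2=\frac1\ell\sum_{t,\nu,k}\|Ue_k\|^2\Big|\sum_iy_{i-t,\nu}\lambda_k^i\Big|^2.$$

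By Lemma 5, this is at most $C\rho n\|y\|^2$. Passing from $U_a$ to $\hat U_a$ changes only the constant.

Let $x=(x_b)_{b=1}^K$ be a unit vector. The second bound in (12) gives

$$\mathbb E\|T^Ux\|^2+\mathbb E\|\Pi_UTx\|^2\le C_p\rho n=o(nn_1). \tag{13}$$

Put $z_b=\hat V_b^\top x_b$ and $w=P_{p+1}z$, where the matrix acts on the segment index. Let $y_b=x_b$ for inner $b$ and $y_b=\hat V_bz_{\bar b}$ for outer $b$. By (11), segment $a$ of $(T^{\rm in}+T^V)x$ equals

$$\sum_{|b-a|\le p+1}T_{ab}(y_b-V_bw_a).$$

Since $\hat V_b^\top y_b=z_{\bar b}$ and $\|y_b\|\le\|x_{\bar b}\|$, we have

$$\sum_{|b-a|\le p+1}\|y_b-V_bw_a\|^2\le\sum_{|b-a|\le p+1}\|x_{\bar b}\|^2-(2p+3)\|w_a\|^2+o(1).$$

Apply (12) and sum over $a$. As $P_{p+1}$ is doubly stochastic,

$$\mathbb E\|(T^{\rm in}+T^V)x\|^2\le(2p+3)\ell n_1\left(1-\|P_{p+1}z\|^2+o(1)\right).$$

Now $\|z\|\le1$ and $\|Pz\|=\|\Xi x\|$. Lemma 8 and (13) therefore give

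$$\mathbb E\|Tx\|^2\le(1+C/p)\,nn_1\left(1-\|\Xi x\|^2+o(1)\right).$$

The same argument applies to $T^\top$. Set

$$\alpha=\frac{\sqrt{n_1}}{\sqrt{n_1}+\sqrt{n_2}},\quad\beta=1-\alpha,\quad\kappa=1-\frac1p,\quad\tau=\Big(1+\frac{C_1}p\Big)\sqrt n(\sqrt{n_1}+\sqrt{n_2}),$$

and $N=T/\tau$. For a large absolute constant $C_1$, we have proved

$$\begin{aligned}\mathbb EN^\top N&\preceq\kappa^2\alpha^2(I-\Xi^\top\Xi+o(1)I),&\qquad\|\mathbb EN^\top\Pi_UN\|&=o(1),\\ \mathbb ENN^\top&\preceq\kappa^2\beta^2(I-\Xi\Xi^\top+o(1)I),&\|\mathbb EN\Pi_VN^\top\|&=o(1).\end{aligned} \tag{14}$$

**The spectral norm.** Let $\gamma=(1-\kappa)(1-\xi_*)/2$, which depends only on $p$. Define

$$B=\kappa\operatorname{diag}\left(\beta(I-\Xi\Xi^\top),\ \alpha(I-\Xi^\top\Xi)\right),\qquad\Gamma=I-\mathtt{dil}(\Xi-\hat S)-B.$$

The range of $\Pi=\operatorname{diag}(\Pi_U,\Pi_V)$ splits into planes invariant under $\Gamma$, each attached to an eigenvalue $\xi$ of $P$. For $\xi=1$, $\Gamma$ acts as the identity. For any other $\xi$, it acts as

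$$\kappa\begin{bmatrix}\alpha+\beta\xi^2&-\xi\\-\xi&\beta+\alpha\xi^2\end{bmatrix}+(1-\kappa)\begin{bmatrix}1&-\xi\\-\xi&1\end{bmatrix}\succeq2\gamma I,$$

because the first matrix has positive trace and determinant $\alpha\beta(1-\xi^2)^2\ge0$. On the kernel of $\Pi$, we have $\Gamma=\operatorname{diag}(\kappa\alpha I,\kappa\beta I)+(1-\kappa)I$. Thus $Y=(\Gamma-\gamma I)^{-1}$ satisfies

$$0\prec Y\preceq\operatorname{diag}\left((\kappa\alpha)^{-1}I,\ (\kappa\beta)^{-1}I\right)+\gamma^{-1}\Pi.$$

By (14), $\mathbb E[\mathtt{dil}(N)\,Y\,\mathtt{dil}(N)]\preceq B+o(1)I$. So (9) bounds the top of the free spectrum of $\mathtt{dil}(\Xi-\hat S+N)$ by $1-\gamma+o(1)$.

Since $\|T_{ab}\|_F\le\sqrt\ell\,\|\mathcal G\|_F$, we have $v\le C_p(n_1+n_2)^{-1/2}$. Also $\sigma\le C$. With $s=(n_1+n_2)^{1/4}$, the error in Lemma 6 is $o(1)$.

We apply the same lemma to the dilations of $N\hat{\mathbf V}$ and $\hat{\mathbf U}^\top N$. Both have $\sigma=o(1)$ by (14), because $\Xi^\top\Xi\hat{\mathbf V}=\hat{\mathbf V}$ and $\Xi\Xi^\top\hat{\mathbf U}=\hat{\mathbf U}$. Finally, $\|T^e\|$ is at most the sum of the norms of $2p+2$ Gaussian slices. Outside an event of probability $C_pe^{-\sqrt{n_1+n_2}}$, we obtain

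$$\|\Xi-\hat S+N\|\le1-\gamma+o(1),\qquad\|N\hat{\mathbf V}\|+\|\hat{\mathbf U}^\top N\|+\|T^e\|/\tau=o(1). \tag{15}$$

**The exact correction.** Let $F=S-\Xi-N-T^e/\tau$. By (15), $\|F\|\le1-\gamma+o(1)$ and $\|F\mathbf V\|+\|\mathbf U^\top F\|=o(1)$. With $F_{ab}$ its segment blocks, set

$$Q_a=\sum_bF_{ab}V_b,\qquad Q'_b=\sum_aU_a^\top F_{ab}.$$

Define $R\times R$ matrices

$$\Theta_{a,a+1}=\sum_{k\le a}\left(U_k^\top Q_k-Q'_kV_k\right),\qquad\Theta_{aa}=-Q'_aV_a-\Theta_{a,a+1},$$

and let the other $\Theta_{ab}$ be zero. Then $\Theta_{K,K+1}=0$. Row $a$ of $\Theta$ sums to $-Q'_aV_a$, and column $b$ sums to $-U_b^\top Q_b$. With $^+$ denoting the pseudoinverse, define

$$\Delta_{ab}=1_{a=b}\left(Q_aV_a^++(U_a^+)^\top Q'_a\right)+(U_a^+)^\top\Theta_{ab}V_b^+.$$

The array $\Delta$ is banded, and the row and column sums give $\Delta\mathbf V=F\mathbf V$ and $\mathbf U^\top\Delta=\mathbf U^\top F$. Moreover, $\|\Delta\|=o(1)$ and $\operatorname{rank}\Delta\le C_pR$.

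So $\Delta-F$ annihilates both singular subspaces of $[M_{i-j}]$ and has norm less than one. Therefore

$$Z=S+\Delta-F=\Xi+(T+T^e)/\tau+\Delta$$

is a banded subgradient.

**The statistical dimension.** Let $\Psi$ multiply slice $t$ by $1-|t|/L$. Then $\mathtt{av}(T^{\rm in}+T^e)=\Psi(\mathcal G^\circ+\mathcal G-\mathcal G^c)$, and so

$$\Psi\mathcal G-\tau\,\mathtt{av}(Z)=\left[\Psi(\mathcal G^c-\mathcal G^\circ)-\tau\,\mathtt{av}(\Xi)\right]-\mathtt{av}(T^U+T^V)-\tau\,\mathtt{av}(\Delta).$$

We bound the three terms.

- The bracket is a centered term minus a deterministic one. By (10) and Lemma 8, its second moment is at most $R(n_1+n_2)+\tau^2R\|P\|_F^2/L\le(1+C/p)m_*$.
- The arrays $T^U,T^V$ have $O(p^2)$ nonzero segment blocks, all in the first or last $p+1$ segment rows. By (12), each block has mean squared Frobenius norm at most $\ell n_{(1)}R$. By (10), the second term has second moment at most $C(p\ell/L^2)\,p^2\ell n_{(1)}R\le Cm_*/p$.
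- On the event (15), the third term has squared norm $o(\tau^2R/L)=o(m_*)$.

When (15) fails, we use $0\in D^\circ$. This contributes at most $C_pn_1n_2n\,e^{-\sqrt{n_1+n_2}/2}=o(1)$. Altogether,

$$\mathbb E\operatorname{dist}(\Psi\mathcal G,D^\circ)^2\le\left(1+Cp^{-1/2}+o(1)\right)m_*.$$

The smallest multiplier $\psi$ of $\Psi$ is at least $1-C/p$. The tensor $\psi^{-1}\Psi\mathcal G$ has the law of $\mathcal G$ plus an independent centered Gaussian tensor. The squared distance to $D^\circ$ is convex, so Jensen's inequality gives

$$\operatorname{sdim}(D)\le\psi^{-2}\,\mathbb E\operatorname{dist}(\Psi\mathcal G,D^\circ)^2\le(1+\epsilon/2)m_*$$

for large $C_0$ and small $\delta$. By (F1), with probability $1-o(1)$, we have $\|\Phi(\mathcal H)\|\ge\epsilon\|\mathcal H\|_F/10$ for all $\mathcal H\in D$. Taking $\mathcal H=\hat{\mathcal X}-\mathcal M$ proves both exact and robust recovery. □

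### C.3 Proof of Theorem 3 (2)

We construct a descent direction from $\mathcal G$ and insert it in the last expression of (2). We work on the event of Lemma 7, and all expectations over $U,V$ are restricted to it. In this subsection, $\tau=\sqrt2(\sqrt{n_1}+\sqrt{n_2})$, so that $m_*=R(n_1+n_2)+\tau^2J$.

**Small changes of the directions.** Define linear maps into the space of tensors by

$$\mathsf V(X)=(n^{-1/2}XE^tV^\top)_t,\qquad\mathsf U(Y)=(n^{-1/2}UE^tY^\top)_t.$$

By Lemma 7, both are within $o(1)$ of isometries. Expanding in the eigenvectors of $E$ and using Lemma 5 gives

$$\|\mathsf U^*\mathsf V\|_F^2=\sum_{j,k}\|Ue_j\|^2\|Ve_k\|^2\Big|\frac1n\sum_t(\bar\lambda_j\lambda_k)^t\Big|^2\le C\rho R=o(m_*). \tag{16}$$

For a small $s>0$ and $w\in\mathbb R^{n_1\times R}$, replace $U$ by

$$U(I-s^2\Sigma^{-2})^{1/2}+sn_1^{-1/2}w\Sigma^{-1}.$$

This changes $\mathcal M$ by a positive multiple of $\mathsf V(w+w_0)$. Here $w_0$ does not depend on $w$, and $\|w_0\|_F\le1$ for a small enough deterministic $s$.

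Let $\hat{\mathsf V}$ be the polar factor of $\mathsf V$. Then $g=\hat{\mathsf V}^*\mathcal G$ is standard Gaussian and independent of $(U,V)$. Choose the $w$ nearest to $g$ for which the replacement does not increase $f$. Lemma 9 gives $\mathbb E\|w-g\|_F^2\le C$. Doing the same for $V$, we obtain elements of $D$ of the form

$$\mathcal H_1=\mathsf V\mathsf V^*\mathcal G+\mathcal E_1,\qquad\mathcal H_2=\mathsf U\mathsf U^*\mathcal G+\mathcal E_2,\qquad\mathbb E\|\mathcal E_i\|_F^2=o(m_*).$$

The errors lie in the ranges of $\mathsf V$ and $\mathsf U$, which have dimension at most $m_*$ and are independent of $\mathcal G$. Hence also $\mathbb E|\langle\mathcal G,\mathcal E_i\rangle|=o(m_*)$.

**Replacing one oscillation.** For a complex matrix $Q$, let

$$\iota_k(Q)=\left(\sqrt{2/n}\,\operatorname{Re}(e^{\mathrm i\theta_kt}Q)\right)_t,\qquad\hat G_k=\sqrt{2/n}\sum_te^{-\mathrm i\theta_kt}G_t.$$

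Then $\langle\mathcal G,\iota_k(Q)\rangle=\operatorname{Re}\operatorname{Tr}(\hat G_k^*Q)$. The entries of $\hat G_k$ are i.i.d. Gaussian with mean squared modulus two.

There is $c_\epsilon\in(0,1)$ such that, for $q=\lceil c_\epsilon n_{(2)}\rceil$ and large $n_{(2)}$,

$$\mathbb E\,\frac1q\sum_{i\le q}\sigma_i(\hat G_k)\ge(1-\epsilon/8)\tau. \tag{17}$$

If $n_{(2)}/n_{(1)}$ is bounded below, this follows from the Marchenko–Pastur law [Bai and Silverstein, 2010], whose upper edge corresponds to $\tau$. It is uniform in $\theta_k$ because the fourth moments are bounded. If the ratio is small, a second moment bound on the smaller Gram matrix shows that the average of all singular values has mean at least $\sqrt{2n_{(1)}}-C\sqrt{n_{(2)}}$, which suffices.

Let $(a_i,b_i)_{i\le q}$ be the leading singular pairs of $\hat G_k$. For $z$ uniform on the unit sphere of $\mathbb C^q$, put $\tilde u=\sum_iz_ia_i$ and $\tilde v=\sum_iz_ib_i$. Then

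$$Q_k^0=\mathbb E_z\,\tilde u\tilde v^*=\frac1q\sum_{i\le q}a_ib_i^*,\qquad\|Q_k^0\|_F^2=1/q.$$

We claim that $(\tilde u,\tilde v)$ can be coupled with a copy of $(u_k,v_k)$ at $L^4$ distance $Cq^{-1/2}$. The function $z\mapsto\tilde u^\top\tilde u$ is centered and 2-Lipschitz, so its $L^4$ norm is at most $Cq^{-1/2}$. Hence $\sqrt2[\operatorname{Re}\tilde u,\operatorname{Im}\tilde u]$ is within $Cq^{-1/2}$ of its polar factor, and the same holds for $\tilde v$. The law of $(\tilde u,\tilde v)$ is invariant under separate real orthogonal maps of the two vectors. So the two polar factors are independent uniform orthonormal pairs. The Gaussian vectors $u_k,v_k$ are within $Cn_{(2)}^{-1/2}$ of polar factors with the same law. This proves the claim.

This coupling is independent of $(U,V)$. Let $(u',v')$ be the pair nearest to $(\tilde u,\tilde v)$ whose substitution for $(u_k,v_k)$ does not increase $f$, and let $d$ be the distance. Lemma 9, with $\Lambda$ the projection onto the coordinates of $(u_k,v_k)$, gives $\mathbb Ed^4\le C/q^2$.

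Put $Q_k=\mathbb E_z\,u'v'^*$. By convexity of $f$, we have $\iota_k(Q_k-u_kv_k^*)\in D$. Since $\|u'v'^*-\tilde u\tilde v^*\|_*\le2d+d^2$, we also have $\mathbb E\|Q_k-Q_k^0\|_*^2\le C/q$. Lemma 5 and the bound $\mathbb E\|\hat G_k\|^2\le C\tau^2$ now give

$$\mathbb E\Big\|\sum_k\iota_k(Q_k)\Big\|_F^2\le\frac{C\rho J}q=o(J),\qquad\mathbb E\Big|\Big\langle\mathcal G,\sum_k\iota_k(Q_k-Q_k^0)\Big\rangle\Big|\le\frac{C\tau J}{\sqrt q}=o(\tau J). \tag{18}$$

**Combining the directions.** Let $\mathcal M_1=\sum_k\iota_k(u_kv_k^*)=\mathsf V(U)/\sqrt2$. By Lemma 7, $\|\mathcal M_1\|_F^2=(1+o(1))J$. Since $D$ is a convex cone, it contains

$$\mathcal H=\mathcal H_1+\mathcal H_2+\tau\sum_k\iota_k(Q_k)-\tau\mathcal M_1.$$

Apply Markov's inequality to (18) and to the bounds on $\mathcal E_1,\mathcal E_2$. With probability $1-o(1)$ over $(U,V)$, the same $o(\cdot)$ bounds hold for expectations over $\mathcal G$ alone. On this event, (17) gives

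$$\mathbb E_{\mathcal G}\langle\mathcal G,\mathcal H\rangle\ge R(n_1+n_2)+(1-\epsilon/8)\tau^2J-o(m_*).$$

Up to an error with second moment $o(m_*)$, the tensor $\mathcal H$ equals $(\mathsf V\mathsf V^*+\mathsf U\mathsf U^*)\mathcal G-\tau\mathcal M_1$. So (16) gives $\mathbb E_{\mathcal G}\|\mathcal H\|_F^2\le(1+o(1))m_*$. By (2),

$$\operatorname{sdim}(D)\ge(1-\epsilon/4-o(1))m_*\ge(1-\epsilon/2)m_*.$$

Then $m\le(1-\epsilon/2)\operatorname{sdim}(D)$, and (F2) shows that recovery has probability $o(1)$. □
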